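# Stochastic Complementary Composite Minimization with a Sampled Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for complementary composite minimization tolerate noise in the gradients of the smooth term, but they minimize the uniformly convex regularizer plus a linear function exactly. We ask what happens when this minimizer is also available only through unbiased samples, as is the case for entropic regularizers. We answer the question for arbitrary norms, with bounds that do not depend on the dimension. If the solution may be described by a mixture of queries to the sampler, the two sources of noise do not interact: each oracle pays the deterministic cost plus the cost of its own noise, and this is optimal. If the solution must be described by a single query, the cost of the sampler's noise grows by a power of the logarithm of the condition number. We determine this power, which is two in the smooth and strongly convex case.

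## 1. Introduction

Many regularized learning problems have the form

$$\Psi^\star=\min_{x\in E}\ \Psi(x),\qquad \Psi:=F+H, \tag{1.1}$$

where $E$ is a finite-dimensional normed space, $F$ is convex and weakly smooth, and $H$ is uniformly convex and encodes any constraints. This is the *complementary composite* model of Diakonikolas and Guzmán [8]. D'Aspremont, Guzmán and Lezane [3] found nearly optimal methods for it when $\nabla F$ is observed with noise. Both works assume that one can compute

$$z(y):=\arg\min_x\ \{\langle y,x\rangle+H(x)\}=\nabla H^*(-y). \tag{1.2}$$

Fenchel duality exchanges $\nabla F$ and $\nabla H^*$, so it is natural to let both be noisy. As an example, consider learning a distribution $x$ over a very large set $\Omega$ of predictors:

$$\min_{x}\ \mathbb E_{(a,b)}\big[\ell(\langle a,x\rangle,b)\big]+\mu\,\mathrm{KL}(x\,\|\,x_{\rm ref}). \tag{1.3}$$

Here $E=\ell_1(\Omega)$, and $z(y)$ is the Gibbs distribution proportional to $x_{\rm ref}\,e^{-y/\mu}$. Often we can draw from this distribution although we cannot write it down, and a draw is an unbiased estimate of $z(y)$. Averaging draws does not bring us back to the exact model, since in general order $|\Omega|$ of them are needed for a small error in $\ell_1$.

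Our question is the following. *What is the complexity of (1.1) when $\nabla F$ and $z$ are both known only through unbiased samples?*

### 1.1. Contributions

Let $F$ be $(L,\kappa)$-weakly smooth and $H$ be $(\mu,q)$-uniformly convex, where $1<\kappa\le2\le q<\infty$. Put $p=q/(q-1)$ and $\kappa_*=\kappa/(\kappa-1)$. Let $\sigma$ and $\tau$ be the noise levels of the oracles for $\nabla F$ and $z$. For an accuracy $\epsilon$, define

$$K=\frac L\epsilon\Big(\frac\epsilon\mu\Big)^{\frac\kappa q},\qquad T_{\det}=K^{\frac{q}{q\kappa-q+\kappa}},\qquad S_F=\frac\sigma\mu\Big(\frac\sigma\epsilon\Big)^{q-1},\qquad S_H=\Big(\frac{L\tau^\kappa}{\epsilon}\Big)^{\frac1{\kappa-1}}. \tag{1.4}$$

The quantities $T_{\det}$ and $S_F$ are the deterministic and stochastic costs of [3]. When $\kappa=q=2$, the four quantities are $L/\mu$, $\sqrt{L/\mu}$, $\sigma^2/(\mu\epsilon)$ and $L\tau^2/\epsilon$.

An algorithm in this model cannot be asked for an explicit point. If $H$ is the indicator of an unknown point, noisy samples do not even reveal a feasible solution. The algorithm therefore returns either a query $y$, which stands for $z(y)$, or a mixture of queries. In (1.3), these are a Gibbs distribution and a mixture of Gibbs distributions.

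| Output | Bound | Calls for $\nabla F$ | Calls for $z$ |
|---|---|---|---|
| Mixture | Upper | $T_{\det}+S_F$ | $T_{\det}+S_H$ |
| Mixture | Lower | $T_{\det}+S_F$ $(\ast)$ | $T_{\det}+S_H$ |
| Single query | Upper | $T_{\det}+S_F$ | $T_{\det}+S_H(\log K)^{\kappa_*}$ |
| Single query | Lower | $T_{\det}+S_F$ $(\ast)$ | $T_{\det}+S_H\big(\frac{\log K}{\log\log K}\big)^{\kappa_*}$ |

*Table 1. Complexity of reaching expected excess risk $\epsilon$, for large $K$ and up to factors depending on $q,\kappa$. The logarithmic initialization cost (3.4) is omitted. The bounds $(\ast)$ are those of [3, 8], under the parameter restrictions stated there.*

**Upper bounds.** Our basic method is a dual averaging form of the accelerated method of [3], with sample means in place of exact minimizers. The analysis never needs a sample mean to be accurate in norm. It measures each error through a Bregman divergence of $F$ or $H^*$, and in these divergences averaging works in every space.

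This controls $F$ at an average of samples, but the queries were chosen using those same samples. We obtain a guarantee for the queries by combining two independent runs and exchanging their noise terms.

Reducing a mixture to one query needs a further idea. A query that is $\epsilon$-accurate in the Bregman divergence of $H$ can have excess risk of order $K\epsilon$. We avoid this polynomial loss by repeatedly halving the weight of $F$, until one iteration is enough.

**Lower bounds.** Our lower bounds hold for randomized algorithms that know $F$ completely. The main one shows that the exponent $\kappa_*$ in Table 1 cannot be reduced, so single queries are strictly more expensive than mixtures. A factor $(\log\log K)^{\kappa_*}$ remains between the two bounds. We do not claim that the initialization cost is optimal.

### 1.2. Related Work

The case $\tau=0$ is the subject of [3, 8]. The closest work with $\tau>0$ is by Dubois-Taine, Bach, Berthet and Taylor [10]. They apply a stochastic composite method to the dual problem, in which a perturbed linear minimization oracle [6] supplies samples of $\nabla H^*$. The exact gradient of $F$ serves as their mirror map, in line with the duality described in [4]. In our model neither the primal nor the dual problem has an exact mirror map, and we know of no earlier optimal bounds for it.

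Sampling on both sides has been used for entropic problems. Examples are the algorithm of Grigoriadis and Khachiyan for matrix games [12], and particle dual averaging for (1.3) [14]. These methods are not accelerated. The second work also accounts for the cost of approximate sampling, which we do not. Standard analyses of inexact proximal steps [17] require errors that tend to zero, whereas ours can stay of order $\tau$ in norm.

When $F$ is a squared Euclidean norm, our single-query problem is closely related to making the gradient of $H^*$ small. For that task, recursive regularization [1, 11] gives a stochastic term with three logarithms, and Foster et al. [11] showed that one is necessary. See [15] for gradient norm minimization in other norms. The geometric schedule of Section 3.3 is inspired by recursive regularization. Our scheme uses the unknown function $H$ as its distance-generating function and needs no triangle inequality.

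## 2. Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_*$ for the norms of $E$ and $E^*$, and $D^f(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle$. The constants $c,C$, and those hidden in $O(\cdot)$, depend only on $q$ and $\kappa$. We write $K(\delta)$, $S_F(\delta)$ and so on for the quantities (1.4) at accuracy $\delta$.

**Definition 2.1 (Weak smoothness).** A differentiable function $f$ is $(L,\kappa)$-weakly smooth if $D^f(x,x')\le\frac L\kappa\|x-x'\|^\kappa$ for all $x,x'$.

We assume that $F$ is convex and $(L,\kappa)$-weakly smooth on all of $E$, because samples may fall outside the domain of $H$.

**Definition 2.2 (Uniform convexity).** A proper closed convex function $H$ is $(\mu,q)$-uniformly convex if $H(x)\ge H(x')+\langle g,x-x'\rangle+\frac\mu q\|x-x'\|^q$ for all $x,x'$ and $g\in\partial H(x')$.

For such $H$ the point $z(y)$ exists and is unique, and

$$B(x,y):=H(x)-H(z(y))+\langle y,x-z(y)\rangle\ \ge\ \frac\mu q\|x-z(y)\|^q. \tag{2.1}$$

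Thus $B(x,y)$ is the Bregman divergence of $H$ between $x$ and $z(y)$. Problem (1.1) has a unique solution $x_\star$, and $x_\star=z(y_\star)$ for $y_\star=\nabla F(x_\star)$.

The first two lemmas are standard. The second is the usual argument behind martingale type inequalities [16].

**Lemma 2.3.** *$H$ is $(\mu,q)$-uniformly convex if and only if $H^*$ is finite and $(\mu^{1-p},p)$-weakly smooth. In that case,*

$$\sup_x\ \{\langle v,x-z(y)\rangle-B(x,y)\}=D^{H^*}(-y+v,-y). \tag{2.2}$$

*Proof.* By the definition of $H^*$, the supremum equals $H^*(-y+v)-H^*(-y)-\langle v,z(y)\rangle$. Under (2.1) it lies in $[0,\frac1p\mu^{1-p}\|v\|_*^p]$. This gives $\nabla H^*(-y)=z(y)$ and the weak smoothness. Conversely, weak smoothness gives $B(x,y)\ge\langle v,x-z(y)\rangle-\frac1p\mu^{1-p}\|v\|_*^p$ for all $v$. Maximizing over $v$ yields (2.1). ∎

**Lemma 2.4.** *Let $f$ be convex and $(L,\kappa)$-weakly smooth, let $x$ be fixed, and let $M=\sum_i d_i$ be a sum of martingale differences with finite $\kappa$-th moments. Then*

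$$\mathbb E f(x+M)-f(x)=\mathbb E D^f(x+M,x)\le\frac L\kappa\sum_i\mathbb E\|d_i\|^\kappa .$$

*Proof.* Add the differences one at a time and apply weak smoothness. Each linear term has conditional mean zero. ∎

The next lemma handles noise in the point at which $F$ is linearized. It is a deterministic inequality, so $u$ may depend on $e$ in any way.

**Lemma 2.5.** *For all $x,u,e\in E$, $\ D^F(x+u,x+e)\le3L\|u\|^\kappa+\frac12D^F(x+4e,x)$.*

*Proof.* The function $f=D^F(x+\cdot\,,x)$ is convex and nonnegative. Hence

$$D^F(x+u,x+e)=f(u)-f(e)+\langle\nabla f(e),e-u\rangle\le f(u)+f(2e-u)\le f(u)+\tfrac12f(-2u)+\tfrac12f(4e).$$

Apply weak smoothness to the first two terms. ∎

### 2.1. The Oracle Model

Every oracle call uses fresh, independent randomness.

**Assumption 1.** Given $x\in E$, an oracle returns $G$ with $\mathbb EG=\nabla F(x)$ and $\mathbb E\|G-\nabla F(x)\|_*^p\le\sigma^p$.

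**Assumption 2.** Given $y\in E^*$, an oracle returns $Z$ with $\mathbb EZ=z(y)$ and $\mathbb E\|Z-z(y)\|^\kappa\le\tau^\kappa$.

We denote the numbers of calls to these oracles by $N_F$ and $N_H$. The algorithm knows the parameters, a starting query $y_0$, and a bound $V_0\ge B(x_\star,y_0)$.

A *mixture* is a finitely supported probability measure $P$ on $E^*$. Its value is

$$\Psi(P):=F\Big(\int z(y)\,dP(y)\Big)+\int H(z(y))\,dP(y).$$

By convexity, $\Psi(P)$ bounds the objective at the point $\int z\,dP$ from above. If $P$ is concentrated on one query $y$, then $\Psi(P)=\Psi(z(y))$.

## 3. Algorithms

### 3.1. Accelerated Method

One stage of the method has a weight $\lambda>0$ and a tolerance $\delta>0$.

**Parameter Schedule.** Let $T$, and then $b_F$ and $b_H$, be the smallest positive integers such that

$$T^{\kappa-1+\kappa/q}\ge24q\,\lambda^{-\kappa/q}K(\delta),\qquad Tb_F\ge32^{q-1}\frac{S_F(\delta)}\lambda,\qquad Tb_H\ge144^{\frac1{\kappa-1}}S_H(\delta). \tag{3.1}$$

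Set $\alpha_t=\frac{2t}{T(T+1)}$, $A_t=\sum_{s\le t}\alpha_s$ and $\Gamma_t=\lambda+A_t$. Then $A_0=0$ and $A_T=1$.

**Algorithm 1: $\mathrm{Stage}(F,y_0,\lambda,\delta)$.** Set $x_0^{ag}=0$. For $t=1,\dots,T$:

1. Let $\hat X_t$ be the mean of $b_H$ samples at $y_{t-1}$, and set $x_t^{md}=(A_{t-1}x_{t-1}^{ag}+\alpha_t\hat X_t)/A_t$.
2. Let $g_t$ be the mean of $b_F$ stochastic gradients at $x_t^{md}$, and set $y_t=(\Gamma_{t-1}y_{t-1}+\alpha_tg_t)/\Gamma_t$.
3. Let $X_t$ be the mean of $b_H$ samples at $y_t$, and set $x_t^{ag}=(A_{t-1}x_{t-1}^{ag}+\alpha_tX_t)/A_t$.

Output the last query $y_T$, and the mixture that gives weight $\alpha_t$ to $y_t$.

Write $z_t=z(y_t)$ and $U=F(x_T^{ag})+\sum_t\alpha_tH(z_t)$. The algorithm observes none of these.

**Theorem 3.1.** *For every $x\in\operatorname{dom}H$,*

$$\mathbb EU+(1+\lambda)\,\mathbb EB(x,y_T)\le\Psi(x)+\lambda B(x,y_0)+\tfrac34\delta. \tag{3.2}$$

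*Moreover, $\mathbb EU\ge\Psi^\star$.*

*Proof.* The maps $\nabla F$ and $z$ are Hölder continuous with exponents $\kappa-1$ and $p-1$. By induction, the primal iterates have finite $\kappa$-th moments and the dual iterates have finite $p$-th moments. All expectations below are therefore finite.

Step 2 gives the identity

$$\Gamma_t[\langle y_t,\cdot\rangle+H]=\Gamma_{t-1}[\langle y_{t-1},\cdot\rangle+H]+\alpha_t[\langle g_t,\cdot\rangle+H].$$

Evaluating it at $x$ and at $z_t$, and subtracting, we get

$$\Gamma_tB(x,y_t)=\Gamma_{t-1}[B(x,y_{t-1})-B(z_t,y_{t-1})]+\alpha_t[\langle g_t,x-z_t\rangle+H(x)-H(z_t)].$$

Let $\tilde x_t=(A_{t-1}x_{t-1}^{ag}+\alpha_tz_t)/A_t$. The linearization of $F$ at $x_t^{md}$ lies below $F$, so

$$A_tF(\tilde x_t)\le A_{t-1}F(x_{t-1}^{ag})+\alpha_t[F(x)+\langle\nabla F(x_t^{md}),z_t-x\rangle]+A_tD^F(\tilde x_t,x_t^{md}).$$

Add the last two displays and use $\Gamma_{t-1}\ge\lambda$. With $\Delta_t=g_t-\nabla F(x_t^{md})$, we obtain

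$$\begin{aligned}A_tF(\tilde x_t)+\alpha_tH(z_t)+\Gamma_tB(x,y_t)\le{}&A_{t-1}F(x_{t-1}^{ag})+\Gamma_{t-1}B(x,y_{t-1})+\alpha_t\Psi(x)\\&+\alpha_t\langle\Delta_t,x-z_{t-1}\rangle+I_t+J_t,\end{aligned} \tag{3.3}$$

where

$$I_t=\alpha_t\langle\Delta_t,z_{t-1}-z_t\rangle-\tfrac\lambda2B(z_t,y_{t-1}),\qquad J_t=A_tD^F(\tilde x_t,x_t^{md})-\tfrac\lambda2B(z_t,y_{t-1}).$$

The term $\alpha_t\langle\Delta_t,x-z_{t-1}\rangle$ has mean zero.

*Gradient noise.* By (2.2), $I_t\le\frac\lambda2D^{H^*}(-y_{t-1}-2\alpha_t\Delta_t/\lambda,\,-y_{t-1})$. Apply Lemma 2.4 conditionally to $H^*$ and the $b_F$ summands of $\Delta_t$. Since $\alpha_t\le2/T$,

$$\sum_t\mathbb EI_t\le8\sigma^p(\lambda\mu Tb_F)^{1-p}\le\delta/4.$$

*Sampling noise.* Let $\theta_t=\alpha_t/A_t=2/(t+1)$, and note that $A_t\theta_t^\kappa\le4T^{-\kappa}$. Apply Lemma 2.5 at the point $(A_{t-1}x_{t-1}^{ag}+\alpha_tz_{t-1})/A_t$, which is determined before iteration $t$. Take $u=\theta_t(z_t-z_{t-1})$ and $e=\theta_t(\hat X_t-z_{t-1})$. Lemma 2.4 and (2.1) then give

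$$\mathbb EJ_t\le32L\,T^{-\kappa}\tau^\kappa b_H^{1-\kappa}+\sup_{s\ge0}\Big\{12L\,T^{-\kappa}s^\kappa-\frac{\lambda\mu}{2q}s^q\Big\}.$$

Lemma 2.4 also gives $A_t\mathbb E[F(x_t^{ag})-F(\tilde x_t)]\le4L\,T^{-\kappa}\tau^\kappa b_H^{1-\kappa}$. Summed over $t$, the terms containing $\tau$ total $36L\tau^\kappa(Tb_H)^{1-\kappa}\le\delta/4$.

*Deterministic term.* Let $s_0=(\delta/(\lambda\mu T))^{1/q}$. The first condition in (3.1) says that

$$12L\,T^{-\kappa}s_0^\kappa\le\frac{\lambda\mu}{2q}s_0^q=\frac\delta{2qT}.$$

Since $s^\kappa\le s_0^\kappa(1+(s/s_0)^q)$, the supremum above is at most $\delta/(4T)$. Taking expectations in (3.3) and summing over $t$ proves (3.2).

For the last claim, write $x_T^{ag}=\sum_t\alpha_tz_t+M$, where $M=\sum_t\alpha_t(X_t-z_t)$ has mean zero. Linearizing $F$ at $x_\star$ gives

$$U\ge\Psi^\star+\sum_t\alpha_tB(z_t,y_\star)+\langle y_\star,M\rangle.$$

Taking expectations yields $\mathbb EU\ge\Psi^\star$. ∎

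### 3.2. Restarting Scheme and Mixture Output

**Algorithm 2: $\mathrm{Restart}(F,y,V,\epsilon)$.** While $V>\epsilon$, replace $y$ by the last query of $\mathrm{Stage}(F,y,1,V/2)$, and replace $V$ by $3V/4$. Output $y$.

**Corollary 3.2.** *If the input of Algorithm 2 satisfies $\mathbb EB(x_\star,y)\le V$, then its output satisfies $\mathbb EB(x_\star,y)\le\epsilon$. The algorithm performs $O(R)$ iterations, with $N_F=O(R+S_F)$ and $N_H=O(R+S_H)$, where*

$$R=\begin{cases}T_{\det}+\log(2+V/\epsilon)&\text{if }\kappa<q,\\ (1+T_{\det})\log(2+V/\epsilon)&\text{if }\kappa=q=2.\end{cases} \tag{3.4}$$

*This remains true if $F$ and the input $y$ depend on earlier randomness.*

*Proof.* Condition on the past and apply both parts of Theorem 3.1 with $x=x_\star$. A stage started at $y$ ends with $2\,\mathbb EB(x_\star,y_T)\le B(x_\star,y)+V/2$. Hence the bound $\mathbb EB(x_\star,y)\le V$ is preserved by each update of $y$ and $V$. The tolerances decrease geometrically and all exceed $\epsilon/2$, so summing (3.1) gives the costs. ∎

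From now on, $R$ denotes (3.4) with $V=V_0$.

Theorem 3.1 bounds $F$ at $x_T^{ag}=\bar z+M$, where $\bar z=\sum_t\alpha_tz_t$. We need a bound at $\bar z$. Jensen's inequality does not apply, because $\bar z$ depends on the noise in $M$. Weak smoothness does not help directly, because $\|M\|$ may be of order $\tau$. A second run resolves this, in the spirit of cross-fitting in statistics [7].

**Theorem 3.3.** *Let $y=\mathrm{Restart}(F,y_0,V_0,\epsilon/2)$. Run $\mathrm{Stage}(F,y,1,\epsilon/2)$ twice independently, and let $P$ be the average of the two mixtures. Then $\mathbb E\Psi(P)-\Psi^\star\le\epsilon$. The method performs $O(R)$ iterations, and*

$$N_F=O(R+S_F),\qquad N_H=O(R+S_H).$$

*Proof.* Condition on $y$, and label the runs $1$ and $2$. Their final averages are $x^{ag,i}=\bar z^i+M^i$. Exchanging the two noise terms gives

$$\int z\,dP=\frac{\bar z^1+\bar z^2}2=\frac12\,(x^{ag,1}-M^2)+\frac12\,(x^{ag,2}-M^1).$$

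Conditionally on the whole first run, $M^2$ is still a sum of $Tb_H$ martingale differences. By Lemma 2.4 and (3.1), with $\delta=\epsilon/2$,

$$\mathbb EF(x^{ag,1}-M^2)\le\mathbb EF(x^{ag,1})+4L\tau^\kappa(Tb_H)^{1-\kappa}\le\mathbb EF(x^{ag,1})+\delta/4.$$

The same holds with the runs exchanged. Convexity of $F$ and (3.2) now give

$$\mathbb E\Psi(P)\le\mathbb EU+\delta/4\le\Psi^\star+B(x_\star,y)+\delta.$$

Average over $y$ and apply Corollary 3.2. ∎

### 3.3. Single-Query Output

If $\lambda$ is large enough, then (3.1) allows $T=1$, and the mixture of Algorithm 1 is a single query. To use this, we need a starting query $y$ for which $\min_x\{\Psi(x)+\lambda B(x,y)\}$ is close to $\Psi^\star$. We find one by increasing $\lambda$ gradually.

Let $n$ be the smallest positive integer with $(2^n-1)^{\kappa/q}\ge24q\,K(\epsilon/2)$. Then $n=O(\log(2+K))$. Set

$$\epsilon_k=\frac\epsilon{12}\Big(\frac1n+\frac1{(k+1)^2}\Big),\qquad\text{so that}\qquad\sum_{k=0}^{n-1}\epsilon_k\le\frac\epsilon4.$$

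**Algorithm 3.**

1. Set $y^{(1)}=\mathrm{Restart}(F,y_0,V_0,\epsilon_0)$.
2. For $k=1,\dots,n-1$, let $F_k=2^{-k}F+(1-2^{-k})\langle y^{(k)},\cdot\rangle$, and set $y^{(k+1)}=\mathrm{Restart}(F_k,y^{(k)},2^{-k}\epsilon,2^{-k}\epsilon_k)$.
3. Output the last query $\hat y$ of $\mathrm{Stage}(F,y^{(n)},2^n-1,\epsilon/2)$.

The function $F_k$ inherits a stochastic oracle from $F$, and step 2 uses its parameters $2^{-k}L$ and $2^{-k}\sigma$. The regularizer is $H$ throughout.

**Theorem 3.4.** *Algorithm 3 satisfies $\mathbb E\Psi(z(\hat y))-\Psi^\star\le\epsilon$. It performs $O(R)$ iterations, and*

$$N_F=O(R+S_F),\qquad N_H=O\big(R+S_H\log^{\kappa_*}(2+K)\big).$$

*Proof.* Put $y^{(0)}=y_0$ and $F_0=F$. For $0\le k\le n$, let $x^{(k)}$ attain the minimum in

$$\Phi_k:=\min_x\ \{\Psi(x)+(2^k-1)B(x,y^{(k)})\}-\Psi^\star .$$

The function in braces differs from $2^k(F_k+H)$ by a constant. Hence $x^{(k)}$ solves the problem treated at level $k$.

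We show by induction that $\mathbb E\Phi_k\le2\sum_{j<k}\epsilon_j$, which is at most $\epsilon/2$. Clearly $\Phi_0=0$. Suppose that the bound holds for some $k<n$. If $k\ge1$, then $\Psi\ge\Psi^\star$ gives

$$\mathbb EB(x^{(k)},y^{(k)})\le\frac{\mathbb E\Phi_k}{2^k-1}\le2^{-k}\epsilon.$$

So the hypothesis of Corollary 3.2 holds at level $k$. For $k=0$ it holds by the definition of $V_0$. In both cases, $\mathbb EB(x^{(k)},y^{(k+1)})\le2^{-k}\epsilon_k$. Using $x^{(k)}$ as a candidate in the definition of $\Phi_{k+1}$,

$$\mathbb E\Phi_{k+1}\le\mathbb E\Psi(x^{(k)})-\Psi^\star+2^{k+1}\mathbb EB(x^{(k)},y^{(k+1)})\le\mathbb E\Phi_k+2\epsilon_k.$$

This completes the induction.

In step 3 we have $T=1$, by the choice of $n$. Thus $U=F(X_1)+H(z(\hat y))$, and $X_1$ has conditional mean $z(\hat y)$. Jensen's inequality and (3.2), applied conditionally with $x=x^{(n)}$, give

$$\mathbb E\Psi(z(\hat y))\le\mathbb EU\le\Psi^\star+\mathbb E\Phi_n+\epsilon/2\le\Psi^\star+\epsilon.$$

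It remains to count calls. At level $k$, the quantities $K$, $S_F$ and $S_H$ become

$$2^{-k\kappa/q}K(\epsilon_k),\qquad2^{-k}S_F(\epsilon_k),\qquad S_H(\epsilon_k).$$

We have $\epsilon/\epsilon_k\le12(k+1)^2$. So level $k\ge1$ has $O(\log(k+2))$ stages, and the first two quantities decay geometrically up to factors polynomial in $k$. The levels $k\ge1$ therefore take $O(T_{\det}+n\log(n+1))=O(1+T_{\det})$ iterations, and their gradient noise costs $O(S_F)$ in total.

We also have $\epsilon/\epsilon_k\le12n$, so $\sum_kS_H(\epsilon_k)=O(n^{1+1/(\kappa-1)}S_H)=O(n^{\kappa_*}S_H)$. Steps 1 and 3 are within the stated bounds. ∎

## 4. Lower Complexity Bounds

If $H$ is known, a mixture can be converted into an explicit point whose objective is no larger. The lower bounds of [3, 8] on $N_F$ therefore apply to our model. We now bound $N_H$.

**Theorem 4.1.** *Suppose that $K\ge K_0(q,\kappa)$. For each statement below there is a dimension $d$ such that it holds in $E=\ell_\kappa^d$. Consider a randomized algorithm that knows $F$, makes at most $N_H$ calls to the sampler, and has expected excess value at most $\epsilon$ on every instance.*

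*(a) $N_H\ge c\,T_{\det}$, even if $\tau=0$ and mixtures are allowed.*

*(b) $N_H\ge c\,S_H$, even if mixtures are allowed.*

*(c) If the output is a single query, then $N_H\ge c\,S_H\,(\log K/\log\log K)^{\kappa_*}$.*

Rescaling the objective and the variable preserves $K$ and $S_H$, and can match any $L$ and $\epsilon$. After rescaling, an instance with a smaller $K$ has a larger $\mu$, so it still belongs to the class. We may therefore fix

$$F(x)=\tfrac1\kappa\|x\|_\kappa^\kappa,$$

which is $(2,\kappa)$-weakly smooth, and choose $\epsilon$ as convenient. We write queries as $v=-y$, so that the oracle estimates $\nabla H^*(v)$.

### 4.1. A Family of Regularizers

Parts (a) and (c) share a construction. It combines two known devices: the sparsity argument for conditional gradient methods [13], and random directions protected by a norm term, as in [9].

Index the coordinates of $E$ by $[n]\times[m]\times[\Lambda]$, and let $v_k$ be the $k$-th block of $v$. For each pair $(k,j)\in[n]\times[m]$, draw $i_{kj}\in[\Lambda]$ uniformly and independently. Let $u_{kj}$ be the basis vector with index $(k,j,i_{kj})$. Given numbers $b_{kj}$ with $|b_{kj}|\le1/4$, define the *scores*

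$$a_{kj}(v)=\langle v,u_{kj}\rangle+b_{kj}\quad(1\le j\le m),\qquad a_{k0}(v)=2\|v_k\|_*-3.$$

We put $b_{k0}=0$.

Let $W$ be a product of $n$ simplices in $\mathbb R_+^{\{0,\dots,m\}}$, with coordinate sums either equal to 1 or at most 1. Let $h\ge0$ be continuously differentiable on $W$, with partial derivatives in $[0,1/4]$. Assume that $h$ is $\rho$-strongly convex for $\|\cdot\|_\kappa$, where $\rho\le1$. We define $H$ through

$$H^*(v)=\max_{w\in W}\ \{\langle a(v),w\rangle-h(w)\}. \tag{4.1}$$

This function is convex because $w\ge0$. Denote the maximizer by $w(v)$.

By optimality, a coordinate with positive weight has a score within $1/4$ of the largest score in its block. Consequently,

$$\|v_k\|_*\le\tfrac14\ \Rightarrow\ w_{k0}(v)=0,\qquad\quad\|v_k\|_*\ge4\ \Rightarrow\ w_{kj}(v)=0\ \text{ for all }j\ge1. \tag{4.2}$$

It follows that $\nabla H^*(v)=\mathcal L_vw(v)$, where

$$\mathcal L_vw=\sum_k\Big(2w_{k0}\nabla\|v_k\|_*+\sum_{j\ge1}w_{kj}u_{kj}\Big),\qquad\|\mathcal L_vw\|\le3\|w\|_\kappa.$$

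**Lemma 4.2.** *The function $H$ is $(c\rho n^{1-q},q)$-uniformly convex. For a mixture $P$ with average weights $\bar w=\int w(v)\,dP$,*

$$\Psi(P)\ge\tfrac1\kappa\|\bar w\|_\kappa^\kappa-\langle b,\bar w\rangle. \tag{4.3}$$

*For every $w\in W$ with all $w_{k0}=0$, we have $\Psi^\star\le\frac1\kappa\|w\|_\kappa^\kappa+h(w)-\langle b,w\rangle$.*

*Proof.* We use the following facts [5]. The function $\frac12\|\cdot\|_\kappa^2$ is $(\kappa-1)$-strongly convex, and the gradient of $\frac12\|\cdot\|_{\kappa_*}^2$ is $(\kappa_*-1)$-Lipschitz. The second fact shows that $\nabla\|\cdot\|_*$ is $4\kappa_*$-Lipschitz outside the ball of radius $1/4$.

The map $a$ is 3-Lipschitz for $\ell_{\kappa_*}$, so $v\mapsto w(v)$ is $(3/\rho)$-Lipschitz. Together with (4.2), this shows that $\nabla H^*$ is $(Cn/\rho)$-Lipschitz. It is also bounded by $3n$. Hence

$$D^{H^*}(v+e,v)\le Cn\min\{\|e\|_*^2/\rho,\ \|e\|_*\}\le Cn\rho^{1-p}\|e\|_*^p,$$

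and Lemma 2.3 gives the first claim.

For $w=w(v)$, homogeneity of the norm gives

$$H(\nabla H^*(v))=\langle v,\nabla H^*(v)\rangle-H^*(v)=h(w)-\langle b,w\rangle+3\sum_kw_{k0}.$$

The $k$-th block of $\int z\,dP$ is within distance $2\bar w_{k0}$ of $\sum_{j\ge1}\bar w_{kj}u_{kj}$. At the latter point, the gradient of $\frac1\kappa\|\cdot\|^\kappa$ has dual norm at most 1. By convexity,

$$F\Big(\int z\,dP\Big)\ge\frac1\kappa\sum_k\sum_{j\ge1}\bar w_{kj}^\kappa-2\sum_k\bar w_{k0}.$$

Adding these and using $\bar w_{k0}\ge\bar w_{k0}^\kappa/\kappa$ proves (4.3).

Finally, if all $w_{k0}=0$, then (4.1) implies $H(\sum_{k,j\ge1}w_{kj}u_{kj})\le h(w)-\langle b,w\rangle$. This gives the last claim. ∎

Given $\eta>0$, say that $v$ *hits* $(k,j)$ if $\|v_k\|_*<4$ and $|\langle v,u_{kj}\rangle|>\eta$. If $v$ is independent of $i_{kj}$, this has probability at most $(4/\eta)^{\kappa_*}/\Lambda$. We choose $\Lambda$ last, so this probability can be made as small as we wish.

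### 4.2. Lower Bounds for Mixtures

*Proof of Theorem 4.1(a).* Take $n=1$ and drop the index $k$. Let $m$ be large, and let the coordinates of $w$ sum to 1. Set

$$\delta=m^{-\kappa},\qquad b_j=-3\delta j,\qquad h=\tfrac\delta2\|\cdot\|_\kappa^2,\qquad\eta=\delta/2,\qquad\epsilon=m^{1-\kappa}.$$

Lemma 4.2 gives $\mu\ge c\delta$, so the instance has $K\le Cm^{\kappa-1+\kappa/q}$. We can therefore take $m$ of order $T_{\det}$. Uniform weights on $[m]$ show that $\Psi^\star\le5\epsilon$.

Suppose that $v$ hits no index $j\ge t$. Then either $\|v\|_*\ge4$, or $a_j\le a_t-2\delta$ for all $j>t$. The partial derivatives of $h$ lie in $[0,\delta]$, so in both cases $w_j(v)=0$ for all $j>t$.

Fix the algorithm's random seed. Consider an auxiliary run in which query $t$ is answered under the constraint $w_j=0$ for $j>t$. Its $t$-th query depends only on $i_1,\dots,i_{t-1}$, and its output depends only on $i_1,\dots,i_{N_H}$. As $\Lambda\to\infty$, the probability that some query $t$ hits an index $j\ge t$ tends to zero. Outside that event, the auxiliary run is the true run. The expected weight of the output queries that hit an index $j>N_H$ also tends to zero.

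For large $\Lambda$ we thus have $\mathbb E\sum_{j=0}^{N_H+1}\bar w_j\ge1/2$. By (4.3) and the inequalities of Hölder and Jensen,

$$\mathbb E\Psi(P)\ge\tfrac18(N_H+2)^{1-\kappa}.$$

The left side must be at most $6\epsilon=6m^{1-\kappa}$, which forces $N_H+2\ge cm$. ∎

We next use Bernoulli oracles, as in [2, 3]. If $\chi$ is Bernoulli with parameter $\pi$, then $\mathbb E|\chi/\pi-1|^\kappa\le2\pi^{1-\kappa}$. Hence, for $\|e\|\le\gamma$,

$$\pi=\min\{1,(2\gamma/\tau)^{\kappa_*}\}\quad\Longrightarrow\quad\mathbb E\|(\chi/\pi)e-e\|^\kappa\le\tau^\kappa. \tag{4.4}$$

*Proof of Theorem 4.1(b).* Let $d=1$ and $\epsilon=1/8$. Let $H_0(x)=|x|^q/8$, and let $z_0$ be the corresponding map (1.2). For a uniformly random sign $\xi$, set $H(x)=H_0(x-\xi)$. Then $z(y)=z_0(y)+\xi$, $K=O(1)$ and $\Psi^\star\le\Psi(0)=1/8$.

The oracle returns $z_0(y)+\xi\chi/\pi$, with $\pi$ given by (4.4) for $\gamma=1$. If $N_H\le1/(2\pi)$, then all coins are zero with probability at least $1/2$. On that event $P$ is independent of $\xi$, so the average of $F(\int z_0\,dP+\xi)$ over $\xi$ is at least $F(1)\ge1/2$. The expected excess value is then at least $3/16>\epsilon$. Hence $N_H>1/(2\pi)\ge cS_H$. ∎

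### 4.3. Lower Bound for Single Queries

We first describe the idea. There are $n$ blocks, at geometrically decreasing scales, and each puts unit mass on its best coordinates. An algorithm that has found $t_k$ coordinates of block $k$ can spread this mass, reducing the block's cost to about $t_k^{1-\kappa}$. Making the total cost small requires about $n^{\kappa_*}$ coordinates.

A block with concentrated mass switches off the undiscovered coordinates of all later blocks. This has two effects. An answer reveals at most one new coordinate. The informative part of an answer also has bounded norm, so a Bernoulli oracle can hide it for about $S_H$ calls.

Let $n\ge3$, $m=\lceil n^{\kappa_*}\rceil$ and $Q=C_0m^3$, where $C_0$ is a large constant. Set

$$r_k=Q^{-4k},\qquad\rho_k=r_k/Q,\qquad\e\!ta=r_n/2 .$$

(The last quantity is the threshold $\eta$ in the definition of a hit.) Draw the $b_{kj}$ independently and uniformly from $[r_k,2r_k]$. In each block, let the coordinate sum $s_k=\sum_{j=0}^mw_{kj}$ be at most 1.

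Fix a nondecreasing $C^2$ function $\varphi$ that equals 0 on $(-\infty,1/4]$ and 1 on $[1/2,\infty)$. With $\nu_k=\sum_{i<k}\|w_i\|_\kappa^\kappa$, define

$$h(w)=\sum_{k=1}^n\Big[\frac{\rho_k}2\|w_k\|_2^2+3r_ks_k\,\varphi(\nu_k)\Big].$$

Its partial derivatives are

$$\partial_{kj}h=\rho_kw_{kj}+3r_k\varphi(\nu_k)+e_{kj},\qquad0\le e_{kj}\le Cr_{k+1}\le\rho_k/Q^2, \tag{4.5}$$

where $e_{kj}$ is the contribution of the later blocks.

Let $\Pi$ be the Euclidean projection onto one simplex. It has the form $\Pi(a)=(a-\theta\mathbf 1)_+$, with the smallest feasible $\theta\ge0$. Put

$$w_k^0(v)=\Pi\big((a_k(v)-3r_k\mathbf 1)/\rho_k\big).$$

The vector $w^0(v)$ also satisfies (4.2).

**Lemma 4.3.** *The function $h$ is $\rho$-strongly convex for $\|\cdot\|_\kappa$, with $\rho=\exp(-O(n\log n))$. Moreover, $\|w(v)-w^0(v)\|_\kappa\le4$ for every $v$.*

*Proof.* Let $w,w+d\in W$, and put $\mathcal N^2=\sum_k\rho_k\|d_k\|_2^2$. The increments of $s_k$ and $\nu_k$ satisfy

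$$|\Delta s_k|\le\mathcal N\sqrt{(m+1)/\rho_k},\qquad|\Delta\nu_k|\le2n\,\mathcal N\sqrt{(m+1)/\rho_{k-1}}.$$

Expand $s\varphi(\nu)$ to second order. Since $\nu_k$ is convex and $s\varphi'(\nu)\ge0$, the Bregman divergence of $s_k\varphi(\nu_k)$ is at least $-C(|\Delta s_k||\Delta\nu_k|+|\Delta\nu_k|^2)$. Using $r_k/\sqrt{\rho_k\rho_{k-1}}=1/Q$ and $n^2\le m$, we get

$$D^h(w+d,w)\ge\Big(\frac12-\frac{Cn^3m}Q\Big)\mathcal N^2\ge\frac{\mathcal N^2}4\ge\frac{\rho_n\|d\|_\kappa^2}{4n(m+1)}.$$

This proves the first claim.

By (4.5), the optimality condition for $w=w(v)$ reads

$$w_k=\Pi\big((a_k-3r_k\varphi(\nu_k)\mathbf 1-e_k)/\rho_k\big). \tag{4.6}$$

Let $\tilde w_k$ be the same expression without $e_k$. Since $\Pi$ is nonexpansive, $\|w-\tilde w\|_1\le n(m+1)/Q^2\le1$.

Raising all entries of a vector by the same amount cannot decrease any entry of its projection. Hence $0\le w_k^0\le\tilde w_k$ coordinatewise, and $w_k^0=\tilde w_k$ when $\nu_k\ge1/2$. The blocks with $\nu_k<1/2$ form an initial segment $\mathcal O$, and $\|w_{\mathcal O}\|_\kappa^\kappa\le3/2$. Therefore

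$$\|w-w^0\|_\kappa\le1+\|\tilde w_{\mathcal O}\|_\kappa\le2+\|w_{\mathcal O}\|_\kappa\le4.\qquad∎$$

The oracle returns

$$Z=\mathcal L_v\Big(w^0(v)+\frac\chi\pi\big(w(v)-w^0(v)\big)\Big),$$

with $\pi$ given by (4.4) for $\gamma=12$. By Lemma 4.3, it satisfies Assumption 2.

Call a query *informative* if $\chi=1$, and regard the output as one last informative query. A pair $(k,j)$ with $j\ge1$ *appears* at a query if $w_{kj}^0>0$, or if the query is informative and $w_{kj}>0$.

**Lemma 4.4.** *Fix the algorithm's seed and the coins, and suppose that at most $m/2$ queries are informative. For large $\Lambda$, both of the following hold with probability at least $5/6$.*

*(i) No pair is hit at or before its first appearance, and a pair that never appears is never hit.*

*(ii) First appearances occur only at informative queries, with at most one per query.*

*Proof.* Fix $(k,j)$. Consider the auxiliary run in which $w$ and $w^0$ are both computed with their $(k,j)$ coordinate constrained to be zero. This run is independent of $(i_{kj},b_{kj})$. Its queries agree with the true ones up to and including the first appearance of $(k,j)$. A union bound over pairs and queries shows that (i) holds with probability at least $11/12$ when $\Lambda$ is large.

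At an informative query of the auxiliary run, let $w'$ be the constrained maximizer of $\mathcal J=\langle a,\cdot\rangle-h$. Put $g=\nabla\mathcal J(w')$, and define the gain

$$\zeta=g_{kj}-\langle g_k,w_k'\rangle.$$

The gain equals $b_{kj}$ plus a quantity independent of $b_{kj}$. Thus $\mathbb P(0<\zeta\le20\rho_k)\le20/Q$. There are $nm$ pairs and at most $m/2$ informative queries. So with probability at least $11/12$, no gain falls in its interval $(0,20\rho_k]$. From now on, assume this and (i).

Concavity of $\mathcal J$ and the constrained optimality of $w'$ give

$$\mathcal J(w)\le\mathcal J(w')+\zeta w_{kj}\qquad\text{for all }w\in W. \tag{4.7}$$

If $\zeta\le0$, the unconstrained maximizer is therefore $w'$.

Otherwise $\zeta>20\rho_k$. Let $w''$ be obtained from $w'$ by replacing block $k$ with the $j$-th unit vector. The quadratic term contributes at most $\rho_k$ to $D^h(w'',w')$. The term $3r_ks_k\varphi(\nu_k)$ is linear in block $k$. By (4.5), the later blocks contribute at most $2\rho_k/Q^2$. Hence $\mathcal J(w'')\ge\mathcal J(w')+\zeta-2\rho_k$. Comparing with (4.7), the unconstrained maximizer has

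$$w_{kj}\ge1-2\rho_k/\zeta>0.9.$$

Now consider the first appearance of $(k,j)$. By (4.2) and (i), its score is at most $2r_k+\eta<3r_k$. So $w_{kj}^0=0$, the query is informative, and $w_{kj}>0.9$. Moreover, (4.6) forces $\nu_k<1/2$.

No other coordinate of block $k$ can have weight above $0.9$. Every later block $l$ has $\nu_l\ge0.9^\kappa>1/2$. Hence two pairs cannot first appear at the same query. ∎

*Proof of Theorem 4.1(c).* Set $\epsilon=1/20$. By Lemmas 4.2 and 4.3, the instance has $K\le\exp(Cn\log n)$. We can therefore take $n$ of order $\log K/\log\log K$.

Suppose that $N_H\le m/(8\pi)$. Since $m\ge9$, Markov's inequality shows that with probability at least $2/3$, at most $m/2$ queries are informative. Thus, with probability at least $1/2$, this bound and both conclusions of Lemma 4.4 hold. We work on that event.

Let $w$ be the weights at the output query. We claim that $\|w\|_\kappa^\kappa\ge1/4$. Suppose not, so that $\varphi(\nu_k)=0$ for all $k$. Let $t_k$ be the number of pairs in block $k$ that have appeared. Then $\sum_kt_k\le m/2$.

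Every block has a coordinate with score at least $r_k/2$. If $\|v_k\|_*\ge4$, take coordinate 0. Otherwise take a pair that never appeared, which is not hit. The argument of $\Pi$ in (4.6) therefore has an entry larger than 1, and so $s_k=1$.

Block $k$ has at most $t_k+1$ nonzero weights. By the inequalities of Hölder and Jensen, and because $m/2+n\le n^{\kappa_*}$,

$$\|w\|_\kappa^\kappa\ge\sum_k(t_k+1)^{1-\kappa}\ge n\Big(\frac{m/2+n}n\Big)^{1-\kappa}\ge n^{1-(\kappa_*-1)(\kappa-1)}=1.$$

This contradiction proves the claim.

By (4.3), the output has value at least $1/8-2\sum_kr_k>1/10$. Taking $w=0$ in Lemma 4.2 gives $\Psi^\star\le0$. The expected excess risk is thus greater than $1/20=\epsilon$. We conclude that

$$N_H>\frac m{8\pi}\ge c\,n^{\kappa_*}S_H.\qquad∎$$

## 5. Application to Entropic Regularization

We return to (1.3). Assume that $\|a\|_\infty\le1$, and that $\ell(\cdot,b)$ is convex, 1-Lipschitz and 1-smooth. Then $\kappa=2$ and $L=1$, and one data point gives a stochastic gradient with $\sigma=2$.

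By Pinsker's inequality, $H$ is $(\mu,2)$-uniformly convex for the $\ell_1$ norm. One Gibbs draw, viewed as a vertex of the simplex, satisfies Assumption 2 with $\tau=2$. For $y_0=0$ we have $B(x_\star,0)=H(x_\star)\le F(x_{\rm ref})-F(x_\star)\le2$. Theorems 3.3 and 3.4 give the following.

**Corollary 5.1.** *Let $\mu,\epsilon\le1/2$. A single Gibbs distribution with expected excess risk at most $\epsilon$ in (1.3) can be found in $O(\mu^{-1/2}\log(1/\epsilon))$ iterations, using*

$$O\Big(\frac1{\mu\epsilon}\Big)\ \text{data points}\qquad\text{and}\qquad O\Big(\frac{\log(1/\epsilon)}{\sqrt\mu}+\frac{\log^2(1/\mu)}\epsilon\Big)\ \text{Gibbs draws}.$$

*For a mixture of Gibbs distributions, the factor $\log^2(1/\mu)$ can be omitted.*

These bounds do not depend on $|\Omega|$. Every primal iterate is a weighted list of draws, and every dual iterate is a linear combination of observed feature vectors.
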